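# The Query Complexity of Strategic Querying, With and Without the Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies constant-stepsize SGD on an unknown finite sum, when the only freedom is which user to query next. Jiang, Wai and Alizadeh benchmark such strategies against an oracle that sees every user's gradient before choosing. We ask what this oracle is worth when it is used optimally. For generic problems with Lipschitz Hessians and any sufficiently small fixed stepsize $\alpha$, we give a strategy that makes one query per iteration and stops at an $\varepsilon$-optimal iterate after
$$O\big(\alpha^{-1}\log(1/\varepsilon)\,[\log\log(1/\varepsilon)]^{\nu}\big)$$
iterations. Here $\nu$ is the number of intervals $[h,2h]$ needed to cover the spectrum of the Hessian at the minimizer. We prove a matching local minimax lower bound, which holds even for strategies that have the oracle and know the minimizer. Strategic querying therefore has no error floor, it cannot guarantee a linear rate, and the oracle is worth only a constant factor.

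## I. Introduction

When each gradient must be obtained from a user at a cost, it is natural to choose the users with care. Jiang, Wai and Alizadeh [1] isolate the effect of this choice. They consider
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad x_{t+1}=x_t-\alpha\nabla f_{i_t}(x_t), \tag{1}$$
and change nothing in SGD except the rule for $i_t$.

Their benchmark, Oracle Gradient Querying (OGQ), inspects all $n$ gradients at $x_t$ and takes the one with the largest expected improvement. Their one-query method, Strategic Gradient Querying (SGQ), imitates OGQ using stale gradients. Both guarantees level off at an error of order $\alpha$, and the guarantee for SGQ has an extra term that pays for the missing information.

This compares two particular rules. It leaves open how the two information models compare:

*How many iterations of (1) does the best strategy need to reach accuracy $\varepsilon$ on unknown functions, and how many of them does the oracle save?*

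The answer depends on how the Hessian eigenvalues fall into octaves. Our contributions are as follows.

1. Near every strongly convex quadratic problem whose users share a Hessian, every oracle strategy needs $\Omega(\alpha^{-1}\log(1/\varepsilon)[\log\log(1/\varepsilon)]^\nu)$ iterations (Theorem 1).
2. Rehearsed Gradient Querying (RGQ), a deterministic one-query strategy, attains this order on generic problems, in every dimension and with as few as two users (Theorem 2). It is given no problem constants.

**Related Work:** Two lines of research are closest to ours.

*Ordering the data.* With a stepsize tuned to the horizon $T$, the gradient balancing method of Lu, Guo and De Sa [2] achieves error $\tilde O(T^{-2})$. Cha, Lee and Yun [3] show that this is worst-case optimal among methods that use each component once per epoch.

The closest result is due to Rajput, Lee and Papailiopoulos [4]. In dimension one, with Lipschitz second derivatives, they show that exponentially good permutations exist. These are built backward from the minimizer with full knowledge of the functions, and we borrow the idea of planning backward. They also give higher-dimensional examples on which all permutations converge polynomially. The lower bounds of [3], [4] do not apply to strategies that may repeat users freely. We know of no earlier strategy for (1) that converges faster than every polynomial on generic unknown functions.

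*Iterated function systems.* The maps in (1) form an iterated function system. A cyclic-vector condition gives a reachable set with interior for weakly contracting affine systems [5], and the covering property does so robustly for nonlinear ones [6]. These results concern known maps. Our subject is the cost of learning the maps along the one trajectory that is also being steered.

We use several classical ideas. They are repeated trials as in iterative learning control [7], the graph transform and Perron-type estimates [8], the recursion of relaxed multiplication [9], and lower bounds that count work separately at every scale [10].

**Paper Overview:** Section II presents the lower bound for oracle strategies, and Section III presents RGQ. Section IV gives examples, Section V concludes, and Section VI discusses the assumptions. The main proofs are in the appendix.

### A. Basic Notations

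We write $x^*$ for the minimizer, $H=\nabla^2f(x^*)$ and $b_i=\nabla f_i(x^*)$, so that $\sum_i b_i=0$. Throughout, $n\ge2$ and $k=\log(1/\varepsilon)$. Norms are Euclidean unless stated otherwise.

Let $h_1$ be the smallest eigenvalue of $H$, and let $h_{j+1}$ be the smallest eigenvalue exceeding $2h_j$. The length $\nu=\nu(H)$ of this sequence is the *octave number*. It equals the least number of intervals $[h,2h]$ that cover the spectrum. If $\kappa$ is the condition number of $H$, then $\nu\le\min\{d,1+\log_2\kappa\}$.

## II. The Oracle Model

A *one-query strategy* chooses $i_t$ from the past and then sees $\nabla f_{i_t}(x_t)$. An *oracle strategy* sees $\nabla f_1(x_t),\dots,\nabla f_n(x_t)$ before choosing. Either kind may randomize and keep its whole history. It stops at a time of its choice, and its output is the current iterate.

**Assumption 1.** Each $f_i$ is $L$-smooth and has an $M$-Lipschitz Hessian.

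**Assumption 2.** The function $f$ has a unique minimizer and satisfies $\|\nabla f(x)\|^2\ge2\mu(f(x)-\inf f)$ for some $\mu>0$.

**Assumption 3 (Generic Heterogeneity).**

- (a) The vectors $H^rb_i$, for $r\ge0$ and $1\le i\le n$, span $\mathbb R^d$.
- (b) No eigenvalue of $H$ is exactly twice another.

Part (a) is Kalman's controllability condition. It replaces the heterogeneity and bounded-difference assumptions of [1].

### A. Analysis for Oracle Strategies

Fix $H\succ0$, vectors $b_i$ with sum zero, and $0<\gamma<h_1$. Let $\mathcal N_\gamma(H,b)$ be the class of problems such that $\nabla f(0)=0$ and, for all $i$ and $x$,
$$\|\nabla f_i(0)-b_i\|\le\gamma,\qquad \|\nabla^2f_i(x)-H\|\le\gamma,\qquad \nabla^2f_i\text{ is }\gamma\text{-Lipschitz}.$$
All users in this class are strongly convex, and the minimizer is known to be $0$.

**Theorem 1 (Oracle Strategies).** *There is $c=c(H)>0$ with the following property. Fix $\gamma$, a stepsize $0<\alpha\le1/(2\|H\|)$, and $x_0\ne0$. For every sufficiently small $\varepsilon$, there is a distribution on $\mathcal N_\gamma(H,b)$ under which every oracle strategy satisfies, with probability at least $9/10$,*
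$$f(x_t)-\inf f>\varepsilon\quad\text{for all } t\le \frac c\alpha\,k(\log k)^{\nu(H)}.$$

To see where the exponent comes from, note that a query at distance $e^{-\ell}$ from a point predicts the gradient there only to accuracy about $e^{-2\ell}$. The final approach to $x^*$ has about $k/\alpha$ points, and each must have been rehearsed at about $\log k$ precisions. This gives one factor of $\log k$.

A rehearsal of precision $e^{-\ell}$ needs a run-up of $\ell/(\alpha h)$ steps in a direction of curvature $h$. In a direction of curvature $h'$, the available information determines only $2\ell/(\alpha h')$ steps of the final approach. If $h'>2h$, the rest of the run-up must be discarded, although it needed rehearsals of its own. Each further octave thus costs another factor of $\log k$.

## III. The RGQ Algorithm

RGQ groups queries into blocks whose effect is nearly affine.

- A *round* queries users $1,\dots,n$ in order.
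- A *reset* runs rounds until one of them moves the iterate by at most $\alpha^{7/4}$.
- For $c\in\mathbb R^{n\times d}$, the *block* $\mathcal B(c)$ has stages $r=d-1,\dots,0$. Stage $r$ runs $\lceil1/(n\alpha)\rceil$ rounds and then queries each user $i$ exactly $\lfloor(c_{ir}+\|c\|_{\max})/\sqrt\alpha\rfloor$ times. Here $\|c\|_{\max}=\max_{i,r}|c_{ir}|$.

To *calibrate*, reset, call the resulting point $\hat x$, and use the coordinate $z=(x-\hat x)/\sqrt\alpha$. For each coordinate matrix $E\in\mathbb R^{n\times d}$, reset, run $\mathcal B(E)$, and then run $\mathcal B(0)$. Record the values of $z$ after these two blocks as columns of $\hat G$ and $\hat G'$. Let $A$ be the symmetric part of $\hat G'\hat G^\dagger$, where $\dagger$ denotes the pseudoinverse, and reset once more.

The *digit* $a\in\mathbb R^d$ is the block $\mathcal B(\hat G^\dagger a)$.

**Lemma 1.** *Under Assumptions 1–3, as $\alpha\to0$, calibration takes $O(\alpha^{-1}\log((2+\|x_0-x^*\|)/\alpha))$ iterations. It gives $\hat x-x^*=O(\alpha^{3/4})$ and $A=e^{-dH}+O(\alpha^{1/4})$. Uniformly for $a$ and $z$ in any fixed bounded set, digit $a$ takes $O(1/\alpha)$ iterations and acts by*
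$$F_a(z)=Az+a+\varphi_a(z),$$
*where $\varphi_a$, $D\varphi_a$ and the Lipschitz constant of $D\varphi_a$ are $O(\alpha^{1/4})$.*

Split the eigenvalues of $A$ into bands. If $\lambda_j^+$ is the largest unassigned eigenvalue, band $j$ consists of the unassigned eigenvalues above $(\lambda_j^+)^2$. Let $\lambda_j^-$ be its smallest member, and set $\lambda_0^-=1$ and $\lambda_{\nu+1}^+=0$. By Assumption 3(b), there are exactly $\nu$ bands for small $\alpha$.

Let $\Pi_j$ be the orthogonal projection onto band $j$, and put $P_j=\Pi_1+\dots+\Pi_j$ and $Q_j=I-P_j$. In the coordinate $z$ we use the norm $\|z\|=\max_j\|\Pi_jz\|_2$.

Let $g$ be the largest power of $1/2$ such that, with $\sigma_j=\lambda_j^++2g$ and $\rho_j=\sigma_j^2+2g$,
$$\rho_j+3g\le\lambda_j^-,\qquad \sigma_j+2g\le\lambda_{j-1}^-\qquad(1\le j\le\nu).$$
This $g$ stays bounded below as $\alpha\to0$. Put $\beta_j=(7/g)^{\nu-j}$ and $R=(\beta_0+1)/g$. The integer $K=K(d,g)$ below is a large constant fixed in the appendix.

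A *word* $w=(w_1,\dots,w_m)$ of digits is executed from $w_m$ down to $w_1$, so its orbits satisfy $z_{s-1}=F_{w_s}(z_s)$ and end at $z_0$. Appending digits therefore extends the plan into the past. The routine Extend$_j$ appends $\Delta$ digits, where $\Delta$ is a power of two, with the aim of making $P_jz_0$ close to $u$.

> **Algorithm 1: Extend$_j(w,u,\Delta)$**
>
> 1. If $j=0$, return $w$ followed by $\Delta$ zero digits.
> 2. Write $w=w'v$ with $|v|=\min\{|w|,K\Delta\}$. If $w'$ is nonempty, replace $u$ by Transfer$_j(w,u,K\Delta)$.
> 3. If $\Delta=1$, append to $v$ the digit $A^{-|v|}\big(u-\sum_{s=1}^{|v|}A^{s-1}P_jv_s\big)$. Otherwise, twice replace $v$ by Extend$_j(v,u,\Delta/2)$.
> 4. Return $w'v$.
>
> **Transfer$_j(w,u,h)$**, where $m=|w|$
>
> 1. Let $a^0=0$, and let $a^1,\dots,a^r$ be an orthonormal basis of band $j$. Let $\Delta'$ be the least power of two that is at least $Km$.
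> 2. For each $p$, execute the word Extend$_{j-1}(wa^p,P_{j-1}u,\Delta')$ from the current iterate, and record its orbit $z^p$.
> 3. Solve $\sum_p\theta_p=1$ and $\sum_p\theta_p\Pi_jz_0^p=\Pi_ju$. Return $\sum_p\theta_pP_jz^p_{m-h}$.

Transfer uses rehearsals to move the target to an earlier point of the plan. Later rehearsals can then omit the part $w'$ that is already settled.

To *hit $u$ with accuracy $\delta$*, execute Extend$_\nu(\emptyset,u,\Delta)$, where $\Delta$ is the least power of two with $(R+1)\sigma_1^\Delta\le\delta$. RGQ uses hits to run Newton's method on $\Phi(z)=\nabla f(\hat x+\sqrt\alpha z)/\sqrt\alpha$.

> **Algorithm 2: RGQ.** Input: $\alpha$, $\varepsilon$.
>
> 1. Calibrate. Set $u=0$ and $\delta=\alpha^{1/5}$.
> 2. While $\delta>\varepsilon$:
>    - Estimate $\Phi$ at $u,u+\delta e_1,\dots,u+\delta e_d$. For each point and each user, do so by hitting the point with accuracy $\delta^2$ and then querying that user.
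>    - Update $u$ by a Newton step with the finite-difference Jacobian. Replace $\delta$ by $\delta^{3/2}$.
> 3. Hit $u$ with accuracy $\varepsilon$ and stop.

Every query, including those in resets and rehearsals, is a step of (1) on a single trajectory.

### A. Analysis for RGQ

**Proposition 1.** *Under Assumptions 1–3 and for small $\alpha$, let $\|u\|\le1$ and $\delta\le1/10$. From any point with $\|z\|\le R$, hitting $u$ with accuracy $\delta$ ends within $\delta$ of $u$. It executes $O(\log(1/\delta)[\log\log(1/\delta)]^\nu)$ digits in total.*

**Theorem 2 (RGQ Algorithm).** *Under Assumptions 1–3, there are $\alpha_0,C>0$ such that, for all $0<\varepsilon\le\alpha\le\alpha_0$ and all $x_0$, RGQ stops at a time*
$$T\le\frac C\alpha\Big[\log(2+\|x_0-x^*\|)+k(\log k)^{\nu(H)}\Big]$$
*with $f(x_T)-\inf f\le\varepsilon$. For fixed $n,d,L,M,\mu$, the constants are locally uniform in $(H,b)$.*

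Define the complexity of a class as the least $T$ for which some strategy, on every member, stops by time $T$ at an $\varepsilon$-optimal iterate with probability at least $1/2$. The two theorems give the following.

**Corollary 1.** *Let $(H,b)$ satisfy Assumption 3, let $\gamma$ and $\alpha$ be small, and let $x_0\ne0$. As $\varepsilon\to0$, the complexity of $\mathcal N_\gamma(H,b)$ is*
$$\Theta\big(\alpha^{-1}\log(1/\varepsilon)\,[\log\log(1/\varepsilon)]^{\nu(H)}\big)$$
*both for oracle strategies and for one-query strategies. The implied constants do not depend on $\alpha$.*

**Remark 1.** The iterated logarithms are entirely the cost of learning. If the maps are known, start at the target $y_0$, take $w_{s+1}=y_s$, and set $y_{s+1}=F_{w_{s+1}}^{-1}(y_s)$. By Lemma 1 these points stay small. Contraction then gives accuracy $\varepsilon$ in $O(k/\alpha)$ iterations, as in the one-dimensional argument of [4].

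**Remark 2.** The guarantee concerns the iterate at the stopping time. This is unavoidable: if all $b_i\ne0$, two consecutive iterates cannot both be within $o(\alpha)$ of $x^*$. The theorem also uses exact gradients, and its constants can be very poor when $d$ is large relative to $n$. RGQ establishes a complexity bound, and we make no claim about its practical performance.

## IV. Examples

Both examples are evaluated analytically.

The test problem of [1] has users $(x-a)^2$ with $a\in\{\pm1,\pm2\}$. The descent lemma is exact here, so OGQ minimizes $|x_{t+1}|$. For $\alpha<1/2$, put $\lambda=1-2\alpha$ and $s_t=|x_t|/(2\alpha)$. Then
$$s_{t+1}=\min\{|\lambda s_t-1|,\,|\lambda s_t-2|\}.$$
The sequence enters $[0,1]$ and then obeys $s_{t+1}=1-\lambda s_t$. Hence the error of OGQ tends to $\alpha^2/(1-\alpha)^2$ from every starting point. For small $\alpha$, RGQ reaches any $\varepsilon$ in $O(\alpha^{-1}k\log k)$ iterations without the oracle.

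Next take the two users $\frac12x^\top Hx\pm(x_1+x_2)$ with $H=\operatorname{diag}(1,h)$. The complexity near this problem is $\Theta(\alpha^{-1}k\log k)$ for $1<h<2$. It is $\Theta(\alpha^{-1}k\log^2k)$ for every $h>2$.

## V. Conclusion

We determined the high-accuracy complexity of strategic querying at a fixed stepsize, up to constant factors. Choosing the users removes the error floor on generic problems, and seeing all gradients at the current iterate does not change the order of the cost. Open problems include the exact exponent when one eigenvalue is twice another, the best dependence of the constants on $n$ and $d$, and the complexity when only the gradients are Lipschitz.

## VI. Supplementary Discussion

### A. Assumption 3 Is Generic

Each part fails only on an algebraic set of pairs $(H,b)$. These sets are proper, because both parts hold for $H=\operatorname{diag}(1,3,\dots,3^{d-1})$ and $b_1=-b_2=(1,\dots,1)$, with the other $b_i$ zero. Assumption 3 therefore holds on an open set of full measure for all $n\ge2$ and $d\ge1$.

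### B. Controllability Cannot Be Dropped

**Proposition 2.** *Suppose that Assumption 3(a) fails and all $b_i\ne0$. Every $\mathcal N_\gamma(H,b)$ contains a problem, with a starting point, on which every sequence of users satisfies $\inf_t f(x_t)-\inf f\ge c\alpha^4$ for all small $\alpha$, where $c>0$.*

*Proof.* Some unit eigenvector, with eigenvalue $h$, is orthogonal to all $b_i$. Write $x=(y,x')$ accordingly, and let $s(x')=\|x'\|^2/(1+\|x'\|^2)$. For a small $\zeta\in(0,h]$, take
$$f_i(x)=\tfrac12x^\top Hx+b_i^\top x-\zeta\arctan(y)\,s(x'),\qquad x_0=(1,0).$$
Then $y_{t+1}=(1-\alpha h)y_t+\alpha\zeta s(x_t')/(1+y_t^2)$, so $0<y_t\le1$. Also $\|x'_{t+1}\|+2\|x'_t\|\ge\alpha\min_i\|b_i\|$. It follows that $y_{t+2}\ge(1-\alpha h)^2y_t+c'\alpha^3$, and hence $y_t\ge c''\alpha^2$ for all $t$. Strong convexity finishes the proof. ∎

## Appendix

### A. Proof of Main Results

#### Proof of Theorem 1

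Notation in this proof is independent of Section III. We let $k\to\infty$. Constants in $O(\cdot)$ may depend on everything except $k$, while $c$ and $C$ depend only on $H$. We condition on the strategy's random seed and consider a horizon $T\le k^2$.

**Step 1: the hard distribution.** We perturb only $\nu$ eigen-coordinates, with eigenvalues $h_1,\dots,h_\nu$. The other coordinates are known functions of the chosen users, so we omit them. We work in $\mathbb R^\nu$ with the sup norm. Let $P_j$ project onto the first $j$ coordinates, and let $Q_j=I-P_j$.

By an arbitrarily small change, make the first coordinates $b_{i,1}$ distinct nonzero rationals with sum zero. Let $N_1$ be a common denominator. Decrease $h_1$ slightly so that $1-\alpha h_1$ is rational, with reduced denominator $N_2>2N_1\max_i|b_{i,1}|$.

Write $\lambda_j=1-\alpha h_j=e^{-\chi_j}$ and $\Lambda=\operatorname{diag}(\lambda_j)$. By convexity of $-\log(1-s)$,
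$$\alpha h_j\le\chi_j\le2\alpha h_j,\qquad \chi_{j+1}/\chi_j\ge h_{j+1}/h_j>2. \tag{2}$$

Set
$$\ell_j=\lceil k^{2/3+(j-1)/(3\nu)}\rceil\quad(1\le j\le\nu+1),\qquad \omega_j=e^{-\ell_{j+1}},\qquad \eta=e^{-\ell_1/2}.$$
The *levels of type $j$* are the integers in $[\ell_j,\ell_{j+1}/10]$.

Fix a smooth $\theta:\mathbb R\to[0,1]$ that equals $1$ on $[-1/8,1/8]$ and is supported in $[-1/4,1/4]$. Let $V_1'=\theta$, and let $V_j(p)=p_j\prod_{r\le j}\theta(p_r)$ for $j\ge2$. A *bump* is specified by a user, a type $j$, a level $\ell$ of that type, and a center $z\in(e^{-\ell}/8)\mathbb Z^j$. It is the gradient field
$$B(x)=e^{-2\ell-\ell_1}\,\nabla V_j\big(e^\ell(P_jx-z)\big).$$
Its *support* is the set $\|P_jx-z\|\le e^{-\ell}/4$. On its *core*, $\|P_jx-z\|\le e^{-\ell}/8$, it equals $e^{-2\ell-\ell_1}e_j$.

Discard the bumps whose support contains $0$. Give the others independent coefficients $\xi_B$, uniform on $[0,1]$, and let $\psi_i=\sum\xi_BB$ over the bumps of user $i$. Define $\nabla f_i(x)=Hx+b_i-\psi_i(x)/\alpha$. The step maps are
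$$S_i(x)=\Lambda x-\alpha b_i+\psi_i(x).$$

Bumps of a given level have bounded overlap. Hence $\psi_i$ and $D\psi_i$ are $O(e^{-2\ell_1})$, and $D^2\psi_i=O(ke^{-\ell_1})$. So the problem lies in $\mathcal N_\gamma(H,b)$ for large $k$. The bumps of types greater than $j$ together have Lipschitz constant $O(e^{-\ell_1}\omega_j)$.

Let $R=\max\{1,\|x_0\|,(1+\max_i\|b_i\|)/h_1\}$. For $R'\ge R$, a coordinate bounded by $R'$ is bounded by $R'-\alpha/2$ after one step. In particular, $\|x_t\|\le R$ for all $t$.

**Step 2: backward targets.** A word $w=(i_1,\dots,i_m)$ is now a sequence of users, and $S_w=S_{i_1}\circ\dots\circ S_{i_m}$. Words form a tree in which the children of $w$ are the words $wi$. We count $w$ among its own ancestors and descendants. We consider only lengths up to $k\log k$; the words used in Step 5 have length $O(k)$.

We claim that $\{x:P_jS_w(x)=0\}$ is a graph $P_jx=Y_w^j(Q_jx)$ with Lipschitz constant at most $\omega_j/(2R)$. For $j=\nu$ the graph is a point.

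The claim is clear for the empty word. Given it for $w$, write $x=(p,q)$ and
$$\Psi(p,q)=P_jS_i(x)-Y_w^j(Q_jS_i(x)).$$
The map $\Psi-\Lambda p$ is $\eta$-Lipschitz in $p$. Thus $\Psi(\cdot,q)$ has a unique zero $Y^j_{wi}(q)$, and
$$\|\Psi(p,q)\|\ge(\lambda_j-\eta)\|p-Y_{wi}^j(q)\|. \tag{3}$$
Bumps of type at most $j$ neither depend on $q$ nor act on it. So $\Psi$ is Lipschitz in $q$ with constant $\lambda_{j+1}\operatorname{Lip}(Y_w^j)+O(e^{-\ell_1}\omega_j)$. Since $\lambda_{j+1}<\lambda_j$, the claim follows for $wi$.

Call $y_w^j=Y_w^j(0)$ the *target* of $w$, and pad it with zeros to a point of $\mathbb R^\nu$. Targets have three properties.

- **(a)** If $w=uv$, then $\|P_jS_v(y_w^j)-y_u^j\|\le\omega_j$.
- **(b)** If $\|y_w^j\|\le2R$, the same bound holds for all ancestors of $w$, and $\|P_{j'}y_w^j-y_w^{j'}\|\le\omega_{j'}$ for $j'<j$.
- **(c)** If $\|x\|\le R$ and $j'\le j$, then
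$$\|P_{j'}x-y^{j'}_{wv}\|\le4e^{\chi_{j'}|v|}\big(\|P_jS_v(x)-y_w^j\|+\omega_j\big)+\omega_{j'}.$$

For (a), the point $S_v(y_w^j)$ lies on the graph of $u$, and its $Q_j$-part is bounded by $R$. Property (b) follows from (a), the last paragraph of Step 1, and the inclusion of the $j$-graph in the $j'$-graph.

For (c), let $o_w^j(x)=\|P_jx-Y_w^j(Q_jx)\|$. The same inclusion gives $o_w^{j'}\le2o_w^j$. Iterating (3) gives $o_{wv}^{j'}(x)\le2e^{\chi_{j'}|v|}o_w^{j'}(S_v(x))$. Replacing each graph by its target then gives (c).

**Step 3: sensitivity to one coefficient.** Let $B$ have type $j$ and level $\ell$. A word $u$ *meets* $B$ if its last letter is the user of $B$ and $y_u^j$ lies in the core. A word $w$ *avoids* $B$ if every ancestor ending in that user has its target at distance more than $\omega_j$ from the support.

Fix all other coefficients, and compare two values $\xi<\tilde\xi$ of $\xi_B$. Put $D_w=y_w^j(\xi)-y_w^j(\tilde\xi)$. Assume that $a:=(\tilde\xi-\xi)e^{-2\ell-\ell_1}\ge\sqrt{\omega_j}$, which will hold in every application. The hypotheses below refer to the value $\xi$.

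- **(S1)** If $w$ avoids $B$, then $D_w=0$.
- **(S2)** If $j=1$ and an ancestor of $w$ meets $B$, then $D_w\ge a/2$. Moreover, $D_w-D_u\ge\alpha h_1a/8$ for every proper ancestor $u$.
- **(S3)** Suppose that $u$ meets $B$, and that all other ancestors of $uv$ have targets at distance more than $\omega_j$ from the support. Then $\|D_{uv}\|\ge(a/2)e^{\chi_j|v|}$.

For (S1), property (a) shows that the orbit of $y_w^j$ never uses $B$. So this point stays on the graph when $\xi_B$ changes.

For the other two claims, subtract the instances of (a) at $\xi$ and $\tilde\xi$:
$$\big\|\Lambda D_{wi}-D_w-(\tilde\xi-\xi)B(y_{wi}^j)\big\|\le\eta\|D_{wi}\|+2\omega_j. \tag{4}$$
The bump term is present only if $i$ is the user of $B$.

If $j=1$, then $B\ge0$, $Q_1S_i$ does not depend on $\xi_B$, and $\Psi$ increases in $p$. By induction, every $Y_w^1$ is nonincreasing in $\xi_B$, so $D_w\ge0$. Now (4) gives
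$$D_{wi}-D_w\ge\tfrac12\alpha h_1D_{wi}+(\tilde\xi-\xi)B(y^1_{wi})-2\omega_1.$$
Summing along the word proves (S2).

In (S3), the proper ancestors of $u$ have $D=0$ by (S1). So (4) gives $D_u=\lambda_j^{-1}ae_j+O(\eta a)$. At each later step, $D_{wi}=\Lambda^{-1}D_w+O(\eta\|D_w\|)$. Coordinate $j$ remains the largest, and it grows by a factor of at least $(1-O(\eta))/\lambda_j$. This proves (S3).

**Step 4: the strategy cannot be lucky.** Set $x_{-1}=0$. For a level $\ell$ of type $j$, say that $w$ is *$(j,\ell)$-visited* at time $t$ if $\|P_jx_t-y_w^j\|\le e^{-\ell}$. By (b), every such visit is also a $(1,\ell_1)$-visit.

Let $\tau_{j,\ell}(w)$ be the first time by which all ancestors of $w$ have been $(j,\ell)$-visited, or $\infty$ if this has not happened by time $T$. Call $w$ *explored* if $\tau_{1,\ell_1}(w)<\infty$. Since $b_{i,1}\ne0$, these times are nonnegative for nonempty words.

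We first show that few words can be explored. Let $\mathcal W_t$ consist of the words $(i_1,\dots,i_m)$ for which there are times $t_0,\dots,t_m\in[-1,t]$ with
$$|\lambda_1x_{t_s,1}-\alpha b_{i_s,1}-x_{t_{s-1},1}|\le3e^{-\ell_1}\qquad(1\le s\le m).$$
This set depends only on $x_0,\dots,x_t$. By (a), it contains every $w$ with $\tau_{1,\ell_1}(w)\le t$.

Cut a word into pieces of length $p=\lfloor\ell_1/(2\log N_2)\rfloor$, with a possibly shorter last piece. Two pieces with the same length and the same two endpoint times satisfy
$$\alpha\Big|\sum_s(b_{i_s,1}-b_{i'_s,1})\lambda_1^{s-1}\Big|\le6pe^{-\ell_1}.$$
If the pieces differ, the sum is nonzero by the rational root theorem. Its absolute value is then at least $N_1^{-1}N_2^{-p}$, which is impossible for large $k$. The endpoint times therefore determine the word, and
$$|\mathcal W_t|\le(1+k\log k)(T+2)^{2+(k\log k)/p}=e^{o(\ell_1)}. \tag{5}$$

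We claim that the following statements hold simultaneously with probability $1-o(1)$.

- **(E1)** If $w$ is nonempty, $\ell$ has type $1$, and $-1\le t\le\tau_{1,\ell}(w)<\infty$, then $|x_{t,1}-y_w^1|>e^{-5\ell}$.
- **(E2)** If $w$ is explored and $u$ is a proper ancestor, then $|y_w^1-y_u^1|>e^{-5\ell_1}$.
- **(E3)** Distinct explored words satisfy $|y_w^1-y_{w'}^1|>e^{-30\ell_1}$.
- **(E4)** Let $j\ge2$, let $\ell$ have type $j$, and let $w$ be nonempty. If $\tau_{1,\ell_1}(wv)\le\tau_{j,\ell}(w)<\infty$ and $|v|\ge(2\ell+3\ell_1)/\chi_j$, then $\|y_{wv}^j\|>2R$.

Call a bump *hidden at time $t$* if its support contains none of $x_{-1},\dots,x_{t-1}$. Whether $B$ is hidden is determined by the other coefficients. If it is hidden, they also determine $x_0,\dots,x_t$, and $\xi_B$ is conditionally uniform.

We take union bounds over *tests*. A test consists of a time $t$, a bump hidden at $t$, and a bounded number of words in $\mathcal W_t$ and times up to $t$. For each test we condition on the other coefficients and bound the diameter of the set of bad values of $\xi_B$.

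Suppose that $t=\tau_{j,\ell}(w)\ge0$. Some nonempty ancestor $u$ receives its first $(j,\ell)$-visit at time $t$. Consider the bump of type $j$ and level $\ell$ whose user is the last letter of $u$ and whose center is nearest to $y_u^j$. It is met by $u$ and hidden at time $t$. Its center is within $2e^{-\ell}$ of $P_jx_t$. By (5), there are only $e^{o(\ell_1)}$ tests with such a center.

*Proof of (E1) and (E2).* Use the bump just described, with $\ell=\ell_1$ for (E2). Call a value bad if an ancestor of $w$ meets the bump and the stated inequality fails. Two bad values differing by at least $e^{-\ell_1}$ give $a\ge e^{-4\ell}$, which contradicts (S2). The total failure probability is at most $e^{-\ell_1+o(\ell_1)}$.

*Proof of (E4).* Suppose that (E2) holds and (E4) fails, and use the same choice of bump. We have $wv\in\mathcal W_t$. By (b) and (E2), every ancestor of $wv$ other than $u$ has its $j$-target at distance more than $\omega_j$ from the support.

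Call a value bad if this separation holds, $u$ meets the bump, and $\|y_{wv}^j\|\le2R$. By (S3), two bad values differing by at least $e^{-\ell_1}$ would give $\|D_{wv}\|\ge e^{\ell_1}/2>4R$. This is impossible, so the same union bound applies.

*Proof of (E3).* Suppose that (E1) and (E2) hold and (E3) fails. Repeatedly delete equal last letters of $w$ and $w'$. By (a) and contraction, their targets stay within $2e^{-30\ell_1}$ of each other. By (E2), neither word becomes empty. So we may assume that their last letters differ, and that $t=\tau_{1,\ell_1}(w)\ge\tau_{1,\ell_1}(w')$.

Take the bump of type $1$ and level $6\ell_1$ nearest to $y_w^1$, with the last letter of $w$ as its user. It is hidden at time $t$ by (E1). The word $w$ meets it, and $w'$ avoids it by (E2).

Call a value bad if $w$ meets the bump, $w'$ avoids it, and their targets are within $2e^{-30\ell_1}$. By (S1) and (S2), two bad values differing by at least $e^{-7\ell_1}$ would change the difference of the targets by at least $e^{-20\ell_1}/2$. This is impossible. There are $O(e^{6\ell_1})$ bumps of this level with center in $[-2R,2R]$, so the failure probability is again at most $e^{-\ell_1+o(\ell_1)}$.

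**Step 5: counting iterations.** Assume (E1)–(E4). Call $w$ *$j$-explored* if $\tau_{j,\ell}(w)<\infty$ for all levels $\ell$ of type $j$.

Charge a time $t\in[0,T]$ to an explored word $w$ if $|x_{t,1}-y_w^1|\le e^{-31\ell_1}$. By (E3), each time is charged to at most one word. Let $N(w)$ be the number of times charged to descendants of $w$. We prove by induction on $j$ that
$$wv\text{ is }j\text{-explored}\quad\Longrightarrow\quad N(w)\ge c\,|v|(\log k)^j. \tag{6}$$

Let $j=1$, and let $u$ be a nonempty $1$-explored word. By (E1), its first $(1,\ell)$-visit is at a distance in $(e^{-5\ell},e^{-\ell}]$. Take the type-$1$ levels of the form $31\cdot5^r\ell_1$. They give at least $c\log k$ distinct times charged to $u$, all nonnegative by (E2). This proves (6) for $j=1$.

Let $j\ge2$, and let $\ell$ be a power of two in $[C\ell_j,\ell_{j+1}/10]$. There are at least $c\log k$ such levels. Put
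$$s_\ell=\lceil(2\ell+3\ell_1)/\chi_j\rceil,\qquad m_\ell=\lfloor(\ell-\ell_j)/\chi_{j-1}\rfloor.$$
By (2), for $C$ large, $s_\ell\le C\ell/\alpha$ and $m_\ell-s_\ell\ge c\ell/\alpha$. This is the only place where the ratio $2$ is needed.

Let $u$ be one of the $|v|$ words after $w$ on the path to $wv$. Let $t$ be the time of its first $(j,\ell)$-visit, which is nonnegative by (b) and (E2). Read the history backward, putting $u_s=u\,i_{t-1}\cdots i_{t-s}$. By (c),
$$\|P_{j-1}x_{t-s}-y_{u_s}^{j-1}\|\le9e^{-\ell_j}\qquad(s\le\min\{t,m_\ell\}).$$
Together with (b), this shows that $u_s$ is $(j-1)$-explored and that $\tau_{1,\ell_1}(u_s)\le\tau_{j,\ell}(u)$. We must have $t>m_\ell$, since otherwise $x_0$ and $u_t$ would violate (E1).

Call a word an *exit* if its $j$-target has norm above $2R$ and no proper ancestor has this property. By (E4), some $u_s$ with $1\le s\le s_\ell$ is an exit. This exit $e$ has a $(j-1)$-explored descendant at least $c\ell/\alpha$ generations below it. By induction,
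$$N(e)\ge c\,(\ell/\alpha)(\log k)^{j-1}. \tag{7}$$

Let $\mathcal E_\ell$ be the set of exits obtained at level $\ell$. Each arises from at most $s_\ell$ choices of $u$, so $|\mathcal E_\ell|\ge c\alpha|v|/\ell$.

An exit may occur at several levels. These levels are distinct powers of two, so their sum is less than twice the largest. Distinct exits have disjoint sets of descendants. Therefore (7) gives
$$N(w)\ge c\sum_\ell|\mathcal E_\ell|\,\frac\ell\alpha(\log k)^{j-1}\ge c\,|v|(\log k)^j,$$
which proves (6).

Finally, suppose that $f(x_t)-\inf f\le\varepsilon$ for some $t\le T$. Then $t\ge1$ and $\|x_t\|\le e^{-k/3}$. Apply (c) with $j=j'=\nu$ and the empty word. It shows that $i_{t-1}\cdots i_{t-s}$ is $\nu$-explored for $s\le\min\{t,m\}$, where $m=\lfloor k/(6\chi_\nu)\rfloor$. As before, (E1) forces $t>m$. Hence (6) yields
$$T+1\ge N(\emptyset)\ge c\,\alpha^{-1}k(\log k)^\nu.$$
Decreasing $c$ proves the theorem. ∎

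#### Proof of Proposition 1

We return to the notation of Section III. Here $C$ and the constants in $O(\cdot)$ depend only on $d$ and $g$, and $C$ does not depend on $K$.

For the analysis, multiply each $\varphi_a$ by a fixed smooth cutoff that equals $1$ on $\|z\|\le R$. By Lemma 1, for $\|a\|\le\beta_0$ we may bound $\varphi_a$, $D\varphi_a$ and $\operatorname{Lip}(D\varphi_a)$ globally by a number $\eta$ that tends to zero with $\alpha$. We first choose $K$ large and then require $\eta\le g$ to be small.

Each $F_a$ is a $\sigma_1$-contraction and preserves the ball $\|z\|\le R$. So the cutoff does not affect actual executions.

Let $w$ have length $m$, and let $u$ lie in the range of $P_j$. By Lemma 2 in Appendix B, there is a unique *reference orbit* $y$ of $w$ with $P_jy_0=u$ and $Q_jy_m=0$. Call $D_j(w,u)=y_m$ its *defect*. If the defect has norm at most $1$, every execution starting in $\|z\|\le R$ satisfies
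$$\|P_jz_0-u\|\le(R+1)\sigma_1^m. \tag{8}$$

We prove the following by induction on $j$.

**(I$_j$)** *If $\|D_j(w,u)\|\le\beta_j$, then Extend$_j(w,u,\Delta)$ appends $\Delta$ digits in the range of $P_j$, each of norm at most $\beta_0$. The resulting defect has norm at most $1$. The call executes $O(m\log^jm)$ digits, where $m=|w|+\Delta+2$.*

Statement (I$_0$) is immediate. Since $D_\nu(\emptyset,u)=u$ and $\beta_\nu=1$, the proposition follows from (I$_\nu$) and (8).

Assume (I$_{j-1}$). We first show that Transfer is accurate.

**(T)** *Suppose that $\|D_j(w,u)\|\le\beta_j+1$ and $w=w'v$ with $|v|=h=K\Delta$. Then $u'=\mathrm{Transfer}_j(w,u,h)$ is well defined. For every word $v'$ of at most $\Delta$ digits in the range of $P_j$,*
$$\|D_j(wv',u)-D_j(vv',u')\|\le10^{-\Delta}.$$

Put $m=|w|$ and $\rho=\rho_j$, and let $y$ be the reference orbit of $(w,u)$.

*The recursive calls are valid.* Let $y'$ be the reference orbit of $(wa^p,P_{j-1}u)$ with index $j-1$. Then $\|Q_{j-1}y'_m\|\le2$. Apply Lemma 2 to $y'-y$ on $[0,m]$, with index $j-1$ and rate $\sigma_j$. It gives $\|y_m'-y_m\|\le\beta_j+3$. Consequently $\|y'_{m+1}\|\le(2\beta_j+5)/g\le\beta_{j-1}$, as (I$_{j-1}$) requires.

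*The interpolation is well conditioned.* Put $\delta^p=z^p-y$ on $[0,m]$, and let
$$\vartheta=\big((R+1)\sigma_1^K+\eta\big)/g,$$
which we can make as small as we wish. The digits after $a^p$ lie in the range of $P_{j-1}$, and there are at least $Km$ of them. Using (8),
$$\|P_{j-1}\delta_0^p\|\le\vartheta\rho^m,\qquad \|Q_{j-1}z_m^p-a^p\|\le\vartheta. \tag{9}$$

Lemma 2, with index $j-1$ and rate $\sigma_j$, gives $\|\delta_s^p\|\le C\sigma_j^{m-s}$. Since $\sigma_j^2\le\rho$, Taylor's formula gives
$$\big\|\delta_{s-1}^p-(A+D\varphi_{w_s}(y_s))\delta_s^p\big\|\le C\eta\rho^{m-s}.$$

Let $\theta$ be any vector for which $e=\sum_p\theta_p\delta^p$ satisfies $\Pi_je_0=0$. By (9) and Lemma 2, with index $j$ and rate $\rho$,
$$\|e_s\|\le C\vartheta\|\theta\|_1\rho^{m-s}. \tag{10}$$

Write $S=\sum_p\theta_p$. By (9), $\Pi_je_m$ differs from $\sum_{p\ge1}\theta_pa^p-S\Pi_jy_m$ by at most $\vartheta\|\theta\|_1$. Combining this with (10) at $s=m$ gives $\|\theta\|_1\le C|S|+C\vartheta\|\theta\|_1$. Hence $\|\theta\|_1\le C|S|$ for small $\vartheta$.

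Taking $S=0$ shows that the square linear system in Transfer is nonsingular. Taking $S=1$ and using (10) shows that $\|u'-P_jy_{m-h}\|\le C\rho^h$.

*The new target remains valid after extension.* Let $y''$ be the reference orbit of $(wv',u)$. Since $Q_j$ annihilates the digits of $v'$, we have $\|Q_jy''_m\|\le\eta/g\le1$. Lemma 2 gives $\|y''_{m-h}-y_{m-h}\|\le\rho^h$, so $\|P_jy''_{m-h}-u'\|\le C\rho^h$.

Compare $y''$, from index $m-h$ onward, with the reference orbit of $(vv',u')$. Lemma 2 with rate $\rho+g$ bounds the difference of the defects by
$$C\rho^h(\rho+g)^{-h-\Delta}\le C\big((1+g)^{-K}/g\big)^\Delta\le10^{-\Delta}$$
for $K$ large. This proves (T).

*Correctness of Extend.* Let $s(\Delta)$ be the sum of $10^{-\Delta'}$ over the powers of two $1\le\Delta'\le\Delta$, so that $s(\Delta)<1/8$. We show by induction on $\Delta$ that an input defect of norm at most $\beta_j+1-s(\Delta)$ gives an output defect of norm at most $1/2+s(\Delta)$.

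Let $\Delta=1$. After step 2, $|v|\le K$, and (T) bounds the defect of $v$ for the current target $u'$ by $\beta_j+1$. Unrolling its reference orbit gives
$$u'=A^{|v|}D_j(v,u')+\sum_sA^{s-1}P_jv_s+O(\eta).$$
So the appended digit equals $D_j(v,u')+O(\eta g^{-K})$, and its norm is at most $\beta_j+2\le\beta_0$. Unrolling the extended word in the same way shows that its defect is $O(\eta g^{-K-1})$, which is at most $1/2$ for small $\eta$. Restoring $w'$ adds at most $1/10$, by (T).

Let $\Delta>1$. After step 2, the defect has norm at most $\beta_j+1-s(\Delta/2)$. The first recursive call reduces it to at most $1/2+s(\Delta/2)$. The second call is therefore valid and gives the same bound. Restoring $w'$ adds at most $10^{-\Delta}$.

*Cost.* By (I$_{j-1}$), a Transfer on a word of length $m$ executes $O(m\log^{j-1}m)$ digits. Below the top call, a call with parameter $\Delta'$ handles words of length $O(\Delta')$, and there are $\Delta/\Delta'$ such calls. Summing over the $1+\log_2\Delta$ layers of the recursion proves (I$_j$). ∎

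#### Proof of Theorem 2

Let $z^*=(x^*-\hat x)/\sqrt\alpha$. By Lemma 1, $\|z^*\|\le\alpha^{1/5}$ for small $\alpha$. On the unit ball, $D\Phi$ is bounded and Lipschitz, and it is at least $\mu I/2$, uniformly in small $\alpha$.

Suppose that $\|u-z^*\|\le\delta\le\alpha^{1/5}$ at the start of a pass through the loop. All requested targets lie in the unit ball. The query after a hit moves $z$ by $O(\sqrt\alpha)$, so the next hit starts in $\|z\|\le R$.

By Proposition 1, the values of $\Phi$ are obtained with error $O(\delta^2)$. The finite-difference Jacobian then has error $O(\delta)$. The Newton step leaves an error $O(\delta^2)$, which is at most $\delta^{3/2}$ for small $\alpha$. So the invariant is preserved. After the last hit, $\|z_T-z^*\|\le2\varepsilon$, and
$$f(x_T)-\inf f=O(\alpha\varepsilon^2)\le\varepsilon.$$

Each pass makes $n(d+1)$ hits. The values of $\log(1/\delta)$ grow geometrically and are at most $k$. The hits therefore execute $O(k\log^\nu k)$ digits in total, each of $O(1/\alpha)$ iterations. Adding the cost of calibration, and using $\varepsilon\le\alpha$, gives the bound on $T$.

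The constants depend only on $n,d,L,M,\mu$, on $\max_i\|b_i\|$, on the band margins, and on the least singular value of the surjection $G$ in the proof of Lemma 1. They are therefore locally uniform in $(H,b)$. ∎

### B. Supporting Results

#### Proof of Lemma 1

The Polyak–Łojasiewicz inequality implies quadratic growth, $f(x)-\inf f\ge\frac\mu2\|x-x^*\|^2$ [11]. Hence $\|\nabla f(x)\|\ge\mu\|x-x^*\|$ and $H\succeq\mu I$.

*Resets.* A round maps $x$ to
$$x-n\alpha\nabla f(x)+O\big(\alpha^2(1+\|\nabla f(x)\|)\big). \tag{11}$$
If it moves the iterate by at most $\alpha^{7/4}$, then $\|\nabla f(x)\|=O(\alpha^{3/4})$, and the round ends within $O(\alpha^{3/4})$ of $x^*$.

Otherwise $\|\nabla f(x)\|\ge c\alpha^{3/4}$, so the optimality gap is at least $c\alpha^{3/2}$. In this case (11) and the descent lemma multiply the gap by at most $1-n\alpha\mu$. This gives the stated length and accuracy of a reset.

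*Blocks.* Start within $O(\sqrt\alpha)$ of $x^*$, with $c$ bounded. By (11) and Grönwall's inequality, the whole block stays within $O(\sqrt\alpha)$ of $x^*$.

In this region a round multiplies $x-x^*$ by $I-n\alpha H$, with error $O(\alpha^2)$. The rounds of one stage therefore multiply it by $e^{-H}$, with error $O(\alpha)$. Because $\sum_ib_i=0$, the extra queries of stage $r$ add $-\sqrt\alpha\sum_ic_{ir}b_i+O(\alpha)$. In the coordinate $(x-x^*)/\sqrt\alpha$, the block is thus
$$z\mapsto e^{-dH}z+Gc+O(\sqrt\alpha),\qquad Gc=-\sum_{i,r}c_{ir}e^{-rH}b_i.$$

Its Jacobian is the product of the matrices $I-\alpha\nabla^2f_{i_t}(x_t)$. A round contributes $I-n\alpha H+O(\alpha^{3/2})$, and the extra queries contribute $I+O(\sqrt\alpha)$. So the Jacobian is $e^{-dH}+O(\sqrt\alpha)$.

The product has $O(1/\alpha)$ factors. Each has norm at most $1+\alpha L$ and is $O(\alpha)$-Lipschitz in the starting point. The Jacobian is therefore $O(1)$-Lipschitz in $x$, and $O(\sqrt\alpha)$-Lipschitz in $z$.

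*Calibration.* By the Cayley–Hamilton theorem, the range of $G$ is invariant under $e^{-H}$. It is also invariant under $H$, which is a polynomial in $e^{-H}$. It contains every $b_i$, so $G$ is onto by Assumption 3(a).

Moving the origin to $\hat x$ changes $z$ by $O(\alpha^{1/4})$. Hence $\hat G=G+O(\alpha^{1/4})$ and $\hat G'=e^{-dH}G+O(\alpha^{1/4})$. It follows that $A=e^{-dH}+O(\alpha^{1/4})$ and $G\hat G^\dagger a=a+O(\alpha^{1/4})$. ∎

**Lemma 2 (Two-Sided Estimate).** *Let $0\le j\le\nu$ and $\lambda_{j+1}^++2g\le\rho\le\lambda_j^--2g$. Suppose that*
$$\|e_{s-1}-Ae_s\|\le g\|e_s\|+\zeta\rho^{m-s}\qquad(1\le s\le m).$$
*Then, for $0\le s\le m$,*
$$\|e_s\|\le\rho^{m-s}\max\big\{\rho^{-m}\|P_je_0\|,\ \|Q_je_m\|,\ \zeta/g\big\}.$$
*Moreover, if the maps $\varphi_a$ are bounded and $g$-Lipschitz, each word of length $m$ has a unique orbit with prescribed $P_jy_0$ and $Q_jy_m$.*

*Proof.* Let $W$ be the maximum of $\rho^{s-m}\|\Pi_re_s\|$ over $s$ and $r$, and consider a maximizing pair.

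If $r>j$ and $s<m$, the step from $s+1$ to $s$ gives $\rho W\le(\lambda_{j+1}^++g)W+\zeta$. If $r\le j$ and $s>0$, the step from $s$ to $s-1$ gives $\lambda_j^-W\le(\rho+g)W+\zeta$. In both cases $W\le\zeta/g$. The remaining cases are the two boundary terms.

For existence, evaluate the terms $\varphi_{w_s}$ along a trial sequence. Solve the resulting linear recursion backward from $P_jy_0$ and forward from $Q_jy_m$. This defines a continuous map on sequences with bounded image, which has a fixed point by Brouwer's theorem. Uniqueness follows from the estimate with $\zeta=0$. ∎
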